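# Simultaneous Matchings in Complete Bipartite Graphs: A Doubly Exponential Threshold under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ variables with a common domain are subject to $k$ AllDifferent constraints. How many values do they need? This is the simultaneous perfect matching problem in a complete bipartite graph or, equivalently, edge colouring of a hypergraph on $k$ vertices with multiple edges allowed. Let $\rho=3/2^{2/3}=1.8898\ldots$ If no two variables lie in exactly the same constraints, we solve the problem in time $2^{O(k\rho^k)}$. For arbitrary instances we give a randomised algorithm with running time $n^{O(\rho^k)}$. Our main result is that, under the Exponential Time Hypothesis (ETH), neither bound holds with a smaller base: for $1<c<\rho$, time $2^{O(c^k)}$ does not suffice for instances of the first kind, even if an additive error of $c^k$ is allowed. An error of $O(k^4\rho^k)$, however, can always be achieved in time $k^{O(k)}\mathrm{poly}(n)$. Finally, if every variable lies in at most $r$ constraints, for a fixed $r\ge3$, we show under ETH that the optimal dependence on $k$ is $2^{k^r}$, up to polylogarithmic factors in the exponent.

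## 1 Introduction

Matching in a complete bipartite graph is a matter of counting: one side can be saturated exactly when the other is at least as large. In this paper we ask what happens to this criterion when several overlapping subsets of one side have to be matched at once.

Simultaneous matchings were introduced by Elbassioni, Katriel, Kutz and Mahajan [12]. Their motivation came from constraint programming, where a set $X$ of variables takes values in a set $D$ and each *AllDifferent* constraint requires distinct values on a subset of $X$. They showed that two constraints already make the problem NP-complete if every variable has its own domain. With a common domain the graph is complete bipartite, and feasibility depends only on $|D|$ and on the sizes of the regions in the Venn diagram of the constraint sets. They noted that feasibility conditions can be written down for up to four sets, asked about arbitrary $k$, and proved NP-hardness for unbounded $k$. This leaves open how quickly the difficulty grows with $k$.

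The problem is the following.

**COMPLETE-SIM-MATCH:**
Input: a set $X$ of variables, constraint sets $X_1,\dots,X_k$ with union $X$, and a number $d$ of values.
Feasible Solution: a map $X\to\{1,\dots,d\}$ that is injective on every $X_i$.
Output: whether a feasible solution exists.

We write $n=|X|$, assume $n\ge2$, and let $\chi$ be the least feasible $d$. The *type* of a variable $x$ is the set $\{i:x\in X_i\}\subseteq[k]$. A *class* is a set of variables that may share a value, that is, whose types are pairwise disjoint. An instance is *simple* if all its variables have different types, in which case $n<2^k$. Its *rank* is the largest size of a type. Thus $\chi$ is the chromatic index of the hypergraph of types. It is also the chromatic number of a graph presented as a union of $k$ cliques, and the optimal makespan for unit-time tasks that each occupy a prescribed subset of $k$ processors.

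For fixed $k$ the problem is polynomial by integer programming; see [16] for the scheduling form. The algorithm of Eisenbrand and Weismantel [11] gives time $2^{O(k2^k)}\mathrm{poly}(n)$, and inclusion–exclusion [6] gives $2^{O(2^k)}$ on simple instances. In the other direction, Alon [1] showed that the complement of a bounded-degree graph is a union of logarithmically many cliques. Together with the hardness of partitioning such graphs into triangles, this yields a lower bound of $2^{2^{\Omega(k)}}$ under ETH, with an unspecified base. Cygan, Pilipczuk and Pilipczuk [9] proved a bound of the same form for finding a cover by $k$ cliques. For rank two, Kowalik and Socała [19] ruled out time $2^{o(k^2)}$ under ETH, but for the list version, in which the variables have individual domains.

Since there are $2^k-1$ types, one might expect the right base to be 2. It turns out to be

$$\rho=\frac{3}{2^{2/3}}=1.8898\ldots,$$

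a constant known from fast matrix multiplication [7, 8]. In Section 2 we prove that, under ETH, simple instances cannot be solved in time $2^{O(c^k)}$ for any $c<\rho$, even with $c^k$ spare values. In Section 3 we show that the base $\rho$ is attained, both in the running time and in the number of spare values. For simple instances this determines the complexity, under ETH, as $2^{\rho^{k+o(k)}}$. For arbitrary instances and every $c>\rho$ we obtain randomised time $2^{O(c^k)}$ plus a term quasi-polynomial in $n$. We do not know whether that term can be made polynomial. In Section 4 we treat each fixed rank $r\ge3$ and show that, under ETH, integer programming is optimal up to polylogarithmic factors in the exponent. That proof uses repeated types and does not cover rank two.

## 2 Hardness of COMPLETE-SIM-MATCH for every base $c<\rho$

Recall that ETH asserts the existence of an $\varepsilon>0$ such that 3-SAT on $N$ variables cannot be solved in time $O(2^{\varepsilon N})$. All our reductions are deterministic, so the lower bounds extend to randomised algorithms under the randomised form of ETH.

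**Theorem 1.** *Assume ETH and let $1<c<\rho$. No algorithm with running time $2^{O(c^k)}$ distinguishes simple instances with $\chi\le d$ from simple instances with $\chi>d+c^k$.*

We reduce from the following problem.

**3-DIM-MATCHING:**
Instance: disjoint parts $V_1,V_2,V_3$ of $\nu$ elements each, and a set of triples with one element from each part. Every element lies in at least one and at most three triples.
Optimisation problem: find a largest set of disjoint triples. If it has $\mu$ members, the *deficiency* of the instance is $\nu-\mu$.

The elements will become the variables, and the triples will be exactly the classes of size three. The difficulty is that only about $\log_\rho\nu$ constraint sets are available. Almost all of them will be spent on testing whether three elements carry nearly the same address. We therefore first rebuild the instance so that the elements of every triple have nearby addresses. A few further constraint sets then separate the true triples from the other nearby ones.

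**The starting point.** The first lemma combines known results.

**Lemma 1.** *Under ETH there are constants $\delta,C>0$ such that no algorithm with running time $2^{O(\nu/\log^C\nu)}$ distinguishes deficiency $0$ from deficiency at least $\delta\nu$.*

**Proof.** By the sparsification lemma [17], ETH rules out time $2^{o(s)}$ for 3-CNF formulas with $s$ clauses. Dinur's PCP of quasi-linear length [10], followed by the occurrence reduction of [21], transforms such a formula in polynomial time into a 3-CNF formula with $s\log^{O(1)}s$ clauses in which each variable occurs $O(1)$ times. Satisfiable formulas remain satisfiable. For unsatisfiable ones, every assignment violates a constant fraction of the new clauses.

We apply the usual ring construction [13], with local garbage collection in the style of [18]. A Boolean variable with $t$ occurrences gets a cycle of $2t$ elements, alternately in $V_2$ and $V_3$. Each edge of this cycle forms a triple with a private *tip* in $V_1$. Covering the cycle leaves either all odd tips or all even tips free, which encodes a truth value. A clause gets two elements, in $V_2$ and $V_3$. For each of its literals, these two form a triple with a tip that is free when the literal is true. Different occurrences use different tips. Finally, take three copies of the whole construction, with the parts rotated cyclically, and make the three copies of each tip a triple.

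The parts now have equal size $\nu$, linear in the number of clauses. A satisfying assignment, used in all three copies, gives deficiency $0$. Conversely, given disjoint triples, read an assignment off the completely covered cycles of the first copy and extend it arbitrarily. A violated clause has an uncovered element of its own or on the cycle of one of its variables. So the number of violated clauses is at most a constant times the deficiency. As $\nu\le s\log^{O(1)}s$, the lemma follows. $\square$

**Making the instance local.** Call two elements *neighbours* if they lie in a common triple. Each element has at most six neighbours. An *address* is a string in $[q]^L$, and the *distance* between two elements is the Hamming distance between their addresses. The next lemma routes the instance through a Beneš network [5], a device also used in the construction of short PCPs [22].

**Lemma 2.** *Fix $q\ge2$ and $R\ge1$, and let $L\ge2$ satisfy $q^L\ge3\nu$. In time polynomial in $q^L$, an instance of 3-DIM-MATCHING can be transformed into one of the same deficiency with the following properties.*

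1. *Any three pairwise neighbouring elements form a triple.*
2. *Each triple $\tau$ has an address $a(\tau)$, and each element $e$ has an address $a(e)$ and a free coordinate $j(e)\in[L]$. If $e\in\tau$, then $a(e)$ and $a(\tau)$ agree outside $j(e)$. In particular, neighbours have distance at most $2$.*
3. *Each element has a label $\lambda(e)\in\{0,1\}^\ell$, where $\ell=O(\log L)$. Distinct elements at distance at most $R$ have different labels.*

**Proof.** Every permutation $\pi$ of $[q]^L$ is a product of $s=2L-1$ permutations which change only coordinate $1,2,\dots,L,\dots,2,1$, respectively. To see this, join the last $L-1$ digits of $a$ to the last $L-1$ digits of $\pi(a)$, for every $a$. This gives a $q$-regular bipartite multigraph, which has a proper edge colouring with $q$ colours by König's theorem. Replace the first digit of $a$ by the colour of its edge, move the other digits recursively within each colour, and then set the first digit to its target.

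Give distinct addresses to the $3\nu$ elements, and distinct addresses to the at most $3\nu$ triples. The incidence graph of triples and elements has maximum degree three, so it splits into three matchings. Extend each matching to a permutation of the addresses and factor it as above. Each incidence $e\in\tau$ thereby receives a route $a(\tau)=a_0,a_1,\dots,a_s=a(e)$.

Along this route we lay a wire. Create elements $e_0,\dots,e_{s-1}$ in the part of $e$, put $e_s=e$, and replace $e$ by $e_0$ in $\tau$. For $t=1,\dots,s$, create elements $y_t,z_t$ in the other two parts, and a *link* consisting of the triples

$$\{e_{t-1},y_t,z_t\}\ \text{with address } a_{t-1},\qquad \{e_t,y_t,z_t\}\ \text{with address } a_t .$$

The elements $e_t,y_t,z_t$ get address $a_t$. The free coordinate of $y_t$ and $z_t$ is the one that step $t$ may change. All other free coordinates are arbitrary. This gives property 2.

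To compare deficiencies, insert the links one at a time. An insertion replaces an element $f$ of a triple $\tau$ by a new element $f'$, giving a triple $\tau'$, and adds the triples $\{f',y,z\}$ and $\{f,y,z\}$. Each part grows by one element. Every old packing can be extended by one of the two link triples. Conversely, a new packing contains at most one link triple. If it contains one, delete it. Otherwise delete $\tau'$, if present. After renaming $f'$ as $f$ we have an old packing. So the optimum also grows by exactly one, and the deficiency is unchanged.

The neighbours of $y_t$ are $z_t,e_{t-1},e_t$, and the last two lie in the same part. Hence every triangle through $y_t$, and likewise through $z_t$, is a link triple. Among the remaining elements, neighbours occur only within the modified original triples, which are now pairwise disjoint. This proves property 1.

Since the routes come from three permutations, each address carries $O(L)$ elements. Thus only $L^{O(1)}$ elements lie within distance $R$ of a given one, and greedy colouring provides the labels. $\square$

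**Testing three addresses for equality.** The next lemma is due to Coppersmith and Winograd [8]; see also the uniquely solvable puzzles of [7]. We include their hashing argument for completeness.

**Lemma 3.** *For every $c_1$ with $1<c_1<\rho$ there are integers $B$ and $q\ge c_1^B$, and partitions $(P_1(\alpha),P_2(\alpha),P_3(\alpha))$ of $[B]$ into three non-empty sets, one for each $\alpha\in[q]$, such that $P_1(\alpha),P_2(\beta),P_3(\gamma)$ are pairwise disjoint only if $\alpha=\beta=\gamma$.*

**Proof.** Let $B=3s$ and $N=\binom{2s}{s}$, and choose a prime $p$ between $6N$ and $12N$. By Behrend's theorem [4] there is a set $S\subseteq\mathbb Z_p$ of size $p^{1-o(1)}$ in which $x+y=2z$ implies $x=y=z$. Choose $u,v,w_1,\dots,w_B\in\mathbb Z_p$ independently and uniformly. Write $w(T)=\sum_{i\in T}w_i$ and

$$h_1(T)=u+w(T),\qquad h_2(T)=v+w(T),\qquad h_3(T)=\tfrac12\big(u+v+w([B]\setminus T)\big).$$

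We consider the $\binom{3s}{s}N$ ordered partitions $P=(P_1,P_2,P_3)$ into sets of size $s$. Call $P$ *good* if $h_i(P_i)\in S$ for all $i$. Since $h_1(P_1)+h_2(P_2)=2h_3(P_3)$, this happens exactly when $h_1(P_1)=h_2(P_2)\in S$, and then all three values agree. The probability of this event is $|S|/p^2$, whatever $w$ is. Hence $w$ is still uniform when we condition on $P$ being good.

Call $P'\ne P$ a *rival* of $P$ if $P'_i=P_i$ for some $i$. There are at most $3N$ rivals. If $P$ and a rival $P'$ are both good, their hash values coincide, so $w(P_1)=w(P_1')$ and $w(P_2)=w(P_2')$. At least one of these equations is non-trivial and holds with probability $1/p$. So a good partition has no good rival with probability at least $1/2$. For some outcome, the number of good partitions without a good rival is therefore at least

$$\binom{3s}{s}\frac{N|S|}{2p^2}\ \ge\ \binom{3s}{s}\frac{|S|}{24p}\ =\ \rho^{B-o(B)} .$$

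Take these partitions, for large $s$. If $P_1(\alpha),P_2(\beta),P_3(\gamma)$ are pairwise disjoint, they form a good partition. It shares a part with each of the partitions $\alpha,\beta,\gamma$, and so it equals each of them. $\square$

**Proof of Theorem 1.** Fix $c_1$ with $c<c_1<\rho$, and take the constants $B,q$ and the partitions from Lemma 3. Given an instance of 3-DIM-MATCHING with $\nu$ large, let $L$ be least with $q^L\ge3\nu$, and apply Lemma 2 with $R=5$. The variables are the elements of the new instance, and $d$ is the size of its parts. There are three kinds of constraint sets.

- The three parts $V_1,V_2,V_3$.
- For each $j\in[L]$ and $b\in[B]$, the set
$$X_{j,b}=\bigcup_{i=1}^3\{e\in V_i:\ j(e)\ne j,\ b\in P_i(a(e)_j)\}.$$
- For each $J\subseteq\{0,1\}^\ell$ such that membership in $J$ depends on at most 24 coordinates, the set
$$X_J=\{e:\ \lambda(e)\in J,\ \text{and } \lambda(f)\notin J\text{ for every neighbour } f \text{ of } e\}.$$

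Thus $k=3+BL+\ell^{O(1)}=(1+o(1))BL$.

*Every triple $\tau$ is a class.* Its elements lie in different parts. Those with $j(e)\ne j$ all have digit $a(\tau)_j$ in coordinate $j$. They use different parts of one partition, so at most one of them lies in $X_{j,b}$. By definition, no set $X_J$ contains two neighbours.

*Every class of size three is a triple.* Such a class consists of elements $e_i\in V_i$ for $i=1,2,3$. If $j$ is none of their three free coordinates, the sets $P_i(a(e_i)_j)$ are pairwise disjoint, so the three digits agree by Lemma 3. Hence the elements have pairwise distance at most 3.

Suppose that two of them, $e$ and $e'$, are not neighbours. Let $F$ be the set of all neighbours of $e$ or $e'$. Each of its at most 12 members differs from $e$ and $e'$ and is within distance 5 of both. Its label therefore differs from $\lambda(e)$ and from $\lambda(e')$. Choose at most 24 coordinates that witness all these differences. Let $J$ consist of the strings whose restriction to these coordinates equals that of $\lambda(e)$ or that of $\lambda(e')$. Then $e,e'\in X_J$, a contradiction. So the three elements are pairwise neighbours, and they form a triple by property 1.

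*The instance is simple.* Suppose that $e\ne e'$ have the same type. They lie in the same part $V_i$. They have the same free coordinate, since it is the only $j$ for which they lie in no $X_{j,b}$. Their other digits agree, because Lemma 3 implies that $\alpha\mapsto P_i(\alpha)$ is injective. Hence $\lambda(e)\ne\lambda(e')$. Choose at most seven coordinates that distinguish $\lambda(e)$ from the labels of $e'$ and of the neighbours of $e$. If $J$ consists of the strings that agree with $\lambda(e)$ there, then $X_J$ contains $e$ but not $e'$, a contradiction.

If the deficiency is $0$, then $\chi\le d$. Conversely, consider a solution with $d+E$ values. No class has more than three members. If $t$ classes have exactly three, then $3d\le3t+2(d+E-t)$, so the deficiency is at most $d-t\le2E$. Deficiency at least $\delta\nu$ therefore forces $\chi\ge d+\delta\nu/2$.

Finally, let $\theta=\log c/\log c_1<1$. Then $c^{BL}\le q^{\theta L}\le(3q\nu)^\theta$, and so $c^k\le\nu^{\theta+o(1)}$. For large $\nu$ this is less than $\delta\nu/2$. An algorithm as in the theorem would thus solve the problem of Lemma 1 in time $2^{\nu^{\theta+o(1)}}$, contradicting ETH. $\square$

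## 3 Algorithms with base $\rho$

We now show that both occurrences of $c^k$ in Theorem 1 have the best possible range of bases. Call a type, or a variable of that type, *small* if the type has at most $k/3$ members, and *large* otherwise. A class contains at most two large variables. If $m$ is the number of non-empty small types, the entropy bound gives

$$m+1=\sum_{i\le k/3}\binom ki\le 2^{H(1/3)k}=\rho^k .$$

So we face a matching problem on the large variables with fewer than $\rho^k$ side constraints.

### 3.1 Exact solution

**Theorem 2.** *COMPLETE-SIM-MATCH can be solved deterministically in time $2^{O(k\rho^k)}$ on simple instances, and by a randomised algorithm with one-sided error in time $n^{O(\rho^k)}$ on all instances.*

**Proof.** A simple instance has at most $m$ small variables. Try all ways of partitioning them into classes and of adding at most two large variables to each class. There are at most $m^m(n+1)^{2m}=2^{O(k\rho^k)}$ possibilities. The remaining variables are large, and they are grouped optimally by a maximum matching in the graph that joins variables of disjoint types.

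For general instances we may assume that $d\le n$. We may also assume that there are at most $2d$ large variables, since otherwise there is no solution. Add *dummies* of empty type until the large variables and dummies together number $2d$.

A *pattern* consists of an unordered pair of disjoint types, each large or empty, and a set of small types that are disjoint from each other and from the pair. There are at most $(k+3)^k$ patterns. The *supply* of a pattern is the vector in $\{0,1\}^m$ that marks its small types.

Let $\Gamma$ be the multigraph on the large variables and dummies in which two vertices are joined by one edge for each pattern with their pair of types. Let $u\in\mathbb Z^m$ count the variables of each small type. Variables of equal type are interchangeable. Hence the instance is feasible if and only if $\Gamma$ has a perfect matching of total supply $u$.

All entries of $u$, and of the total supply of any matching, are at most $n$. Reading these vectors as numbers in base $n+1$, we are asking for a perfect matching of prescribed weight, with edge weights below $(n+1)^m$. The exact matching algorithm of Mulmuley, Vazirani and Vazirani [20] decides this with one-sided error, in time polynomial in the size of the graph and the largest weight. $\square$

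**Corollary 1.** *For every fixed $c>\rho$, COMPLETE-SIM-MATCH can be solved in randomised time $2^{O(c^k)}+2^{(\log n)^{O(1)}}$. Under randomised ETH this is impossible for every $c<\rho$.*

**Proof.** If $\log n\le(c/\rho)^k$, then $\rho^k\log n\le c^k$. Otherwise $\rho^k\le(\log n)^{O(1)}$. The second statement follows from Theorem 1, because $\log n\le k$ in a simple instance. $\square$

### 3.2 Using spare values

Once the number of spare values slightly exceeds $\rho^k$, one exponential disappears from the running time.

**Theorem 3.** *A solution with at most $\chi+O(k^4\rho^k)$ values can be found deterministically in time $k^{O(k)}\mathrm{poly}(n)$.*

We round a fractional matching by merging matchings in pairs, as is done for multi-budgeted matching in [14]. The merging step adapts the necklace splitting method of Alon and Graur [2].

**Lemma 4.** *Let each edge $e$ of a multigraph on $2h$ vertices carry a vector $s(e)\in\{0,1\}^{m+1}$ with at most $k+1$ ones. From two matchings $M_0,M_1$ one can compute in polynomial time a matching $M$ with*

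$$\big\|s(M)-\tfrac12\big(s(M_0)+s(M_1)\big)\big\|_1=O\big(k(m+1)\log(2h)\big).$$

**Proof.** Keep the common edges. List the others as $e_1,\dots,e_t$, taking the paths and cycles of $M_0\triangle M_1$ one after another, each in its natural order. For $x\in[0,1]^t$, give $e_i$ the coefficient $x_i$ if $e_i\in M_1$, and $1-x_i$ if $e_i\in M_0$. Start with $x\equiv\frac12$. We maintain a partition of $[t]$ into intervals on which $x$ is constant, initially a single interval.

In each round, bisect every interval that has a fractional value and more than one member. Treat the values on the fractional intervals as unknowns in $[0,1]$. They are subject to the $m+1$ equations that preserve the weighted sum of the vectors $s(e_i)$. Pass to a basic solution, in which at most $m+1$ intervals are fractional. After $O(\log(2h))$ rounds all fractional intervals are singletons, and there are $O((m+1)\log(2h))$ intervals in all.

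Round the remaining fractional values arbitrarily and select the edges with coefficient 1. If two selected edges meet, they have different values of $x$. So they lie on either side of a boundary between intervals, or they are the first and last edges of a cycle that contains such a boundary. Deleting at most two edges per boundary leaves a matching. Each rounded or deleted edge changes the sum by at most $k+1$. $\square$

**Proof of Theorem 3.** For a given $d$, identify the vertices of $\Gamma$ that have equal type, keeping one edge per pattern. Let $b(T)$ be the number of vertices of type $T$. Perfect matchings of $\Gamma$ correspond to perfect $b$-matchings of this smaller multigraph. By Edmonds' theorem [23, Chapter 31], their convex hull consists of the vectors $z\ge0$ that have degree $b(T)$ at each $T$, loops counting twice, and that satisfy $z(\delta(U))\ge1$ whenever $b(U)$ is odd.

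Using the ellipsoid method [15], find the least $d$ for which this polytope contains a point $z$ of total supply $u$. Then $d\le\chi$.

For each pattern with $z_e\ge2$, form $\lfloor z_e\rfloor-1$ classes of this pattern, remove their variables, and reduce $z$, $b$ and $u$ accordingly. The new $z$ lies in the new polytope. Indeed, a cut that contains an altered edge still has value at least 1, and for any other cut neither the value nor the parity of $b(U)$ has changed. All entries of $z$ are now below 2. So only $2h$ vertices of $\Gamma$ remain, where $h=\sum_e z_e=k^{O(k)}$, and we have used $d-h$ values. If $h=0$ we are done.

Let $s(e)$ be the supply of $e$ with an additional coordinate equal to 1. Write $z$ as a convex combination of $k^{O(k)}$ perfect $b$-matchings [15], and realise each as a perfect matching on the remaining vertices. Round the coefficients to multiples of $2^{-t}$, keeping their sum equal to 1, for a sufficiently large $t=O(k\log k)$. This gives a list of $2^t$ matchings whose average vector is within distance 1 of $(u,h)$ in the 1-norm.

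Merge these matchings in pairs, over $t$ levels, by Lemma 4. Each level moves the average by $O(k\rho^k\log(2h))$. The final matching $M$ therefore satisfies

$$\|s(M)-(u,h)\|_1=O(k^3\rho^k\log^2k).$$

Use one value for each of the at most $h$ edges of $M$, and place as many small variables as their patterns allow. By the displayed bound, only $O(k^4\rho^k)$ variables, large or small, are left over. Give each a value of its own. $\square$

## 4 COMPLETE-SIM-MATCH for fixed rank $r\ge3$

In Section 2 a variable belongs to about a third of all constraint sets. We now consider instances in which each variable belongs to only a few, so that the number of types is polynomial in $k$.

**Theorem 4.** *Fix $r\ge3$. Instances of rank at most $r$ can be solved in time $2^{O(k^r\log k)}\mathrm{poly}(n)$. Under ETH there is a constant $C_r$ such that they cannot be solved in time $2^{k^r/\log^{C_r}k}\,\mathrm{poly}(n)$.*

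**Proof.** The upper bound is a direct application of known results. Introduce a non-negative integer unknown for each of the at most $(k+1)^k$ sets of pairwise disjoint types, and minimise the sum of the unknowns. There is one equation with 0/1 coefficients for each of the at most $k^r$ types, and the right-hand sides are at most $n$. Such a program with $g$ equations can be solved in time $g^{O(g)}$ times a polynomial in $n$ and the number of unknowns [11].

For the lower bound, take an instance of 3-DIM-MATCHING. Let $L$ be the least multiple of $r$ with $2^L\ge3\nu$, and apply Lemma 2 with $q=2$ and $R=2r+2$. Let the new instance have parts of size $\nu'$, and let $d$ be its number of triples.

*Names.* Cut each address into $r$ segments of equal length. For $j\in[r]$, let $N_j(e)$ consist of the $j$-th segment of $a(e)$, the label $\lambda(e)$, and the set of labels of the neighbours of $e$. These symbols come from an alphabet of size $2^{L/r}L^{O(1)}$.

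Suppose that $e_i\in V_i$ for $i=1,2,3$, and that for each $j$ there is a triple whose elements have the symbols $N_j(e_1),N_j(e_2),N_j(e_3)$. We claim that $\{e_1,e_2,e_3\}$ is itself a triple. The addresses of $e_1$ and $e_2$ differ in at most two places per segment, so their distance is at most $2r$. Moreover, some neighbour $f$ of $e_1$ has label $\lambda(e_2)$. As $f$ is within distance $2r+2$ of $e_2$, we get $f=e_2$. The other pairs are handled in the same way, and property 1 proves the claim.

*Tables.* We next express the instance as a consistency problem for tables with repeated tuples, of the kind studied in [3]. The columns are $A_{ij}$, $F_i$ and $A_i^*$, for $i\in[3]$ and $j\in[r]$. There are four kinds of tables.

- $T_i$ has columns $(A_i^*,A_{i2},\dots,A_{ir})$. An element $e\in V_i$ that lies in $g$ triples contributes $g$ tuples $((N_1(e),\sigma),N_2(e),\dots,N_r(e))$. One of them has flag $\sigma=1$ and the others have $\sigma=0$.
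- $S_i$ has columns $(A_i^*,A_{i1},F_i)$. The same element contributes $g$ tuples $((N_1(e),\sigma),N_1(e),\sigma)$, with the same flags.
- $K_j$, for $j\in[r]$, has columns $(A_{1j},A_{2j},A_{3j})$. Each triple $\{e_1,e_2,e_3\}$ contributes $(N_j(e_1),N_j(e_2),N_j(e_3))$.
- $K_0$ has columns $(F_1,F_2,F_3)$. It contains $\nu'$ copies of $(1,1,1)$ and $d-\nu'$ copies of $(0,0,0)$.

Every table has $d$ tuples. Every column $A$ occurs in exactly two tables, and each symbol $\alpha$ occurs in that column equally often in both, say $\mu(A,\alpha)$ times. A *row* assigns a symbol to every column. Call the tables *consistent* if there are $d$ rows whose restrictions give each table, with the right multiplicities.

If the deficiency is $0$, take one row per triple, with flags 1 exactly for the triples of a perfect packing. This shows consistency. Conversely, suppose that the tables are consistent. Each row uses a tuple of $T_i$ contributed by some element $e_i$. By $S_i$, its entry in $A_{i1}$ is $N_1(e_i)$ and its entry in $F_i$ is the flag of that tuple. By $K_1,\dots,K_r$ and the claim, the elements $e_i$ form a triple. By $K_0$, their flags agree. The rows with flag 1 thus cover every element exactly once.

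*Constraint sets.* Let $A$ be a column, occurring in tables $T$ and $T'$. Create a constraint set $[A]$ and, for each symbol $\alpha$ in the alphabet of $A$, three constraint sets $[A,\alpha]$, $[A,\alpha,T]$ and $[A,\alpha,T']$. Their members are defined by giving the types of the variables.

- Each copy of a tuple $t$ in a table $T$ is a variable. It lies in $[A,t_A,T]$ for every column $A$ of $T$.
- For each $A$ and $\alpha$ there are $\mu(A,\alpha)$ *guards*, which lie in $[A]$ and $[A,\alpha]$.
- For each $A$ and $\alpha$ there are $d-\mu(A,\alpha)$ *fillers*, which lie in $[A,\alpha]$, $[A,\alpha,T]$ and $[A,\alpha,T']$.

The rank is at most $r$, because $r\ge3$. Every constraint set has exactly $d$ members. So in a solution with $d$ values, every class meets every constraint set exactly once.

Consider one such class. Because of $[A]$, it contains exactly one guard of column $A$, say for the symbol $\alpha_A$. Because of the sets $[A,\alpha]$, it contains a filler for every $\alpha\ne\alpha_A$ and none for $\alpha_A$. Hence it contains exactly one tuple from each table with column $A$, and this tuple has entry $\alpha_A$. The rows $(\alpha_A)_A$ of the $d$ classes therefore show that the tables are consistent. Conversely, each of $d$ consistent rows specifies a class of tuples, guards and fillers in this way, and the multiplicities ensure that all variables are used. So $\chi\le d$ if and only if the deficiency is $0$.

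We have $2^{L/r}\le k\le2^{L/r}L^{O(1)}$. Hence $k^r\le\nu\log^{O(1)}\nu$ and $\log k=\Theta(\log\nu)$, while $n\le kd$ is polynomial in $\nu$. For sufficiently large $C_r$, an algorithm with the stated running time contradicts Lemma 1. $\square$
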